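# Law-Preserving Differential Privacy for Markov Chain State Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A privatized Markov chain trajectory should stay near the sensitive trajectory and should look like a sample from the chain. Benvenuti and Hale (2026) gave an online $\epsilon$-differentially private mechanism with approximate guarantees of both kinds. Their error bound starts beyond an implicit radius, and their entropy bound has an offset that persists for long trajectories. We remove both terms. For every ergodic chain and every $\epsilon>2\rho$, where $\rho$ is the adjacency parameter, we give an online mechanism whose output in stationarity has *exactly* the law of the chain. Its error has an explicit exponential tail that involves neither the number of states nor the horizon. We prove that the constant $2$ is optimal and that the decay rate is optimal to leading order. A second mechanism preserves the law for every $\epsilon>0$ and every initial distribution, and after a transient it trails the sensitive trajectory by polylogarithmically many transitions. In contrast, at every privacy level, the error of the existing mechanism can be linear in the number of states.

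## 1 Introduction

Routes through a city, browsing sessions, and credit histories are commonly modeled as trajectories of Markov chains. Services often need these trajectories while they are being generated, although each one describes an individual. Differential privacy allows a randomized trajectory to be shared instead. To be useful, this substitute must follow the true trajectory and retain the statistics of the chain.

The state of the art for this task is due to Benvenuti and Hale (2026). They measure error by the shortest-path distance $G$ whose edge weights are negative log-probabilities. Their main accuracy result, Theorem 2, states that the private state $Y_t$ and the sensitive state $X_t$ satisfy

$$\mathbb P\big(G(Y_t,X_t)>v\big)\le C_t\,e^{-\alpha(v-B_\epsilon)}\qquad\text{for } v>B_\epsilon. \tag{1}$$

The constants are defined through the drift of a chain on pairs of states, and they are not bounded independently of the size of the chain. Their Theorems 3 and 4 bound the empirical entropy of the output from above, up to an offset $\phi_\epsilon$ that does not vanish with the trajectory length.

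In this paper, we first prescribe the conditional distribution of the sensitive state given the released states, and then derive the mechanism by Bayes' rule. We take this distribution to be a row of the resolvent of the transition matrix. That choice yields privacy, the exact output law, and, for stationary inputs,

$$\mathbb P\big(G(Y_t,X_t)>v\big)\le \exp\Big(-\Big(\frac{\epsilon}{2\rho}-1\Big)\frac{h}{W_{\max}}\,v\Big)\qquad\text{for all } v\ge0,\ t\ge 0. \tag{2}$$

Here $h$ is the least mean weight of a cycle and $W_{\max}$ is the greatest edge weight.

Our contributions are as follows:

- For $\epsilon>2\rho$, we give an efficient online mechanism that preserves the stationary law of the chain and satisfies (2) (Mechanism 1, Theorems 1 and 2).
- For all $\epsilon>0$ and all initial distributions, we give an online law-preserving mechanism with polylogarithmic lag after a transient. It also works under Hamming adjacency (Mechanism 2, Theorem 3).
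- We obtain two-sided entropy bounds with no offset (Theorem 4).
- We show that the existing mechanism cannot attain these guarantees (Proposition 1). We also show that the constant $2$ and the leading term of our decay rate cannot be improved (Theorem 5, Proposition 2).

### 1.1 Related work

Chen et al. (2023) privatize Markov chain trajectories under Hamming adjacency. Their online mechanism moves uniformly at random whenever it cannot reach the true state in one step. Benvenuti et al. (2026) treat the offline problem, and Chen et al. (2026) study context-aware metric privacy for vehicle trajectories. Deng and Vidyashankar (2026) release statistics of a Markov process under a total variation notion of privacy. We differ from these works by requiring the released trajectory to have the law of the chain.

Preserving a distribution is an established goal for static data (Gouweleeuw et al., 1998; Bi and Shen, 2023; Zamanlooy et al., 2024). Here a law on paths must be preserved causally, while the output follows a moving input.

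We borrow several tools. Mechanism 1 is an instance of the coupling of intertwined chains of Diaconis and Fill (1990); see also Rogers and Pitman (1981). Its invariance property is analogous to the output theorem of Burke (1956). Our contribution is to show that the resolvent makes this coupling private, with sharp constants. Mechanism 2 uses exponential weighting (McSherry and Talwar, 2007), a multiplicative-weights potential (Arora et al., 2012), repeated sampling from a residual distribution (Harsha et al., 2010), and Doeblin's coupling.

The closest work is Benvenuti and Hale (2026), whose mechanism applies permute-and-flip (McKenna and Sheldon, 2020) at each step. We keep their model, adjacency relation, and error measure.

### 1.2 Notation

Logarithms are natural, and distributions are row vectors. We write $x_{0:t}$ for $(x_0,\dots,x_t)$ and $\mathbf 1[\cdot]$ for an indicator. The total variation distance between two laws, or between the laws of two random variables, is $d_{TV}$.

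## 2 Background and Problem Statements

This section fixes the model and lists the problems that we solve.

### 2.1 Markov Chains

A Markov chain $M=(\mathcal S,P,p_0)$ consists of a finite state space, a transition matrix, and an initial distribution. All three are public.

**Assumption 1.** The chain $M$ is irreducible and aperiodic, and $|\mathcal S|\ge2$.

This assumption is in force throughout. We write $\mu$ for the stationary distribution, and $t_{mix}$ for the least $t$ with $\max_x d_{TV}(P^t(x,\cdot),\mu)\le1/4$.

**Definition 1 (Induced Graph).** The graph of $M$ has an edge $(x,y)$ of weight $W(x,y)=-\log P(x,y)$ whenever $P(x,y)>0$. Over all directed paths from $x$ to $y$, the least total weight is $G(x,y)$ and the least number of edges is $\ell(x,y)$. Both are zero when $x=y$. We set $G_{sym}(x,y)=\max\{G(x,y),G(y,x)\}$. ▲

Our bounds use the greatest edge weight $W_{\max}$, the entropy rate $H=\sum_{x,y}\mu(x)P(x,y)W(x,y)$, and

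$$h=\min\Big\{\frac{\text{weight of } C}{\text{number of edges of } C}\;:\; C \text{ is a simple directed cycle with at least two edges}\Big\}.$$

A cycle of weight zero would be deterministic. It would then be the whole chain, which would be periodic. Hence $h>0$. Note also that $G\le W_{\max}\,\ell$.

### 2.2 Differential Privacy

Fix a horizon $n\ge1$. A mechanism $\mathcal M$ is a randomized map from $\mathcal S^{n+1}$ to itself.

**Definition 2 (Adjacency).** Sequences $x,x'\in\mathcal S^{n+1}$ are *$\rho$-adjacent* if $\sum_{t=0}^nG_{sym}(x_t,x'_t)\le\rho$ (Benvenuti and Hale, 2026). They are *$b$-Hamming adjacent* if they differ in at most $b$ positions (Chen et al., 2023). ▲

**Definition 3 (Differential Privacy; Dwork and Roth, 2014).** A mechanism is $\epsilon$-differentially private if $\mathbb P(\mathcal M(x)=y)\le e^\epsilon\,\mathbb P(\mathcal M(x')=y)$ for all $y$ and all adjacent $x,x'$. ▲

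Adjacency means $\rho$-adjacency unless stated otherwise. Privacy concerns all inputs. Accuracy, as in (1), concerns a trajectory $X=X_{0:n}$ drawn from $M$ and the output $Y=\mathcal M(X)$.

**Definition 4.** A mechanism is *online* if, for each $t$, the law of its outputs up to time $t$ depends only on $x_{0:t}$. It is *feasible* if its output follows edges of the graph for every input. It is *law-preserving* if $Y$ has the same law as $X$. ▲

### 2.3 Problem Statements

**Problem 1.** Construct an online, feasible, $\epsilon$-differentially private mechanism that is law-preserving.

An independent sample from $M$ meets these requirements but says nothing about $X$. The next problem rules it out.

**Problem 2.** Solve Problem 1 with explicit bounds on the error $G(Y_t,X_t)$.

**Problem 3.** Show that the empirical entropy of the output concentrates at $H$ itself.

**Problem 4.** Compare these guarantees with those attainable by the existing mechanism and by arbitrary mechanisms.

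## 3 Law-Preserving Mechanism Design

This section addresses Problems 1 and 2. All proofs are in Appendix C.

### 3.1 Proposed Mechanism

For $\epsilon>2\rho$, define

$$\kappa=\Big(\frac{\epsilon}{2\rho}-1\Big)h,\qquad \theta=e^{-\kappa},\qquad R=(1-\theta)\sum_{j\ge0}\theta^jP^j=(1-\theta)(I-\theta P)^{-1}.$$

The resolvent $R$ runs the chain for a geometric number of steps. It is stochastic, its entries are positive, and it satisfies $\mu R=\mu$ and $RP=PR$. For a distribution $q$ on $\mathcal S$, let

$$K_q(y\mid x)=\frac{q(y)R(y,x)}{(qR)(x)}.$$

**Lemma 1 (Sensitivity).** For every distribution $q$ and all $x,x',y\in\mathcal S$,

$$K_q(y\mid x)\le \exp\Big(\frac\epsilon\rho\,G_{sym}(x,x')\Big)K_q(y\mid x').$$

**Mechanism 1 (Solution to Problem 1).** Fix $\epsilon>2\rho$. On reading $x_0$, release $Y_0\sim K_\mu(\cdot\mid x_0)$. On reading $x_t$ for $t\ge1$, release $Y_t=y$ with probability

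$$K_{P(Y_{t-1},\cdot)}(y\mid x_t)=\frac{P(Y_{t-1},y)\,R(y,x_t)}{(PR)(Y_{t-1},x_t)}. \qquad\triangle$$

Computing $R$ takes $O(|\mathcal S|^3)$ arithmetic operations. Each release then takes time linear in the out-degree of $Y_{t-1}$. These costs match those of Benvenuti and Hale (2026).

The next identity is the Diaconis–Fill intertwining property for the link $R$.

**Lemma 2.** If $p_0=\mu$, then under Mechanism 1, for every $t$,

$$\mathbb P(Y_{0:t}=y_{0:t},\,X_t=x)=\mathbb P(X_{0:t}=y_{0:t})\,R(y_t,x).$$

**Theorem 1.** Fix $M$ and $\epsilon>2\rho$. Mechanism 1 is online, feasible, and $\epsilon$-differentially private for every horizon. If $p_0=\mu$, then it is law-preserving.

The hypothesis $p_0=\mu$ also appears in Theorems 3 and 4 of Benvenuti and Hale (2026).

### 3.2 Error Analysis

Lemma 2 gives the exact joint distribution of $Y_t$ and $X_t$, so no drift estimate is needed.

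**Theorem 2 (Solution to Problem 2).** Fix $M$ and $\epsilon>2\rho$. Under Mechanism 1, for all times $t$, all integers $j\ge0$, and all $v\ge0$,

$$\mathbb P\big(\ell(Y_t,X_t)\ge j\big)\le \Lambda_t\,e^{-\kappa j},\qquad 
\mathbb P\big(G(Y_t,X_t)>v\big)\le \Lambda_t\,e^{-\kappa v/W_{\max}},\qquad 
\mathbb E\,G(Y_t,X_t)\le\frac{\Lambda_t\,H}{e^{\kappa}-1}.$$

The factor $\Lambda_t$ is non-increasing, starts at $\Lambda_0=\max_xp_0(x)/\mu(x)$, and tends to $1$. If $p_0=\mu$, then $\Lambda_t=1$ for all $t$.

Thus (1) holds with $B_\epsilon=0$ and an explicit rate. Taking $j=1$ shows that, in stationarity, the released state equals the true state with probability at least $1-e^{-\kappa}$. For simple random walk on a connected non-bipartite regular graph, $h=W_{\max}$. The tail bound is then $e^{-(\epsilon/(2\rho)-1)v}$, whatever the size, degree, or mixing time of the graph.

### 3.3 Arbitrary Privacy Levels

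For small $\epsilon$, we pool information over blocks of time. In each block we privately choose a substitute for the middle state. The substitute should have nearly the same joint law with the block's endpoints as the true middle state. The next lemma shows that this is possible for every chain.

Given $0<a\le\log2$ and $0<\gamma<1$, set

$$m=\Big\lceil4\log\frac2\gamma\Big\rceil,\qquad w=\Big\lceil\frac2a\log\frac{16|\mathcal S|}{\gamma}\Big\rceil. \tag{3}$$

**Lemma 3 (Private Resampling).** Let $\xi,U_0,U_1,\dots,U_k$ be a Markov chain on finite sets, possibly time-inhomogeneous, with $\xi\in\mathcal S$ and $k\ge mw$. There is a strictly positive kernel $Q(z\mid u_1,\dots,u_{mw})$ into $\mathcal S$, determined by the law of this chain, such that:

1. changing one $u_j$ changes each value of $Q$ by a factor of at most $e^{2a}$;
2. if $Z\sim Q(\cdot\mid U_1,\dots,U_{mw})$, then $d_{TV}\big((Z,U_k),(\xi,U_k)\big)\le\gamma$.

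Now fix $\epsilon>0$, an integer $b\ge1$, and $\delta\in(0,1)$. Use (3) with $a=\min\{\epsilon/(2b),\log2\}$ and $\gamma=\delta/(3n^2)$, and put

$$k=mw+1,\qquad L=3k,\qquad J=\lfloor n/(2k)\rfloor,\qquad c_i=(2i-1)k .$$

For each $i\in\{1,\dots,J\}$, the variables $\xi=X_{c_i}$ and $U_j=(X_{c_i-j},X_{c_i+j})$, $0\le j\le k$, form a Markov chain. Indeed, given the endpoints of a time interval, the states inside it are independent of those outside it. Let $Q_i$ be the kernel that Lemma 3 provides for this chain.

**Mechanism 2 (Solution to Problem 1 for all $\epsilon$).** Perform each of the following operations as soon as its inputs are available.

1. *Checkpoints.* Draw $Z_i$ from $Q_i$ applied to the pairs $(x_{c_i-j},x_{c_i+j})$, $1\le j<k$.
2. *Correction.* Let $\nu$ and $\nu^*$ be the laws of $(Z_i)_{i\le J}$ and $(X_{c_i})_{i\le J}$ when the input is drawn from $M$. Both are public. If $Z^*_{<i}=Z_{<i}$, draw $Z_i^*$ given $Z_i$ according to a maximal coupling of $\nu(\cdot\mid Z_{<i})$ and $\nu^*(\cdot\mid Z_{<i})$. Otherwise draw $Z_i^*$ afresh from $\nu^*(\cdot\mid Z^*_{<i})$.
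3. *Interpolation.* Draw $\hat Y_{0:c_1}$ from $M$ conditioned to end at $Z_1^*$. For $i\ge2$, draw $\hat Y_{c_{i-1}:c_i}$ from the chain started at $Z^*_{i-1}$ and conditioned to end at $Z_i^*$.
4. *Release.* Through time $L$, release an independent run of $M$. For $t\ge L$, set $Y_{t+1}=\hat Y_{t+1-L}$ if $Y_t=\hat Y_{t-L}$. Otherwise draw $Y_{t+1}$ afresh from $P(Y_t,\cdot)$. △

Let $\tau(j)$ be the probability that two independent copies of the chain have not met by time $j$, maximized over their starting states. By Assumption 1, $\tau(j)$ decays geometrically.

**Theorem 3 (Solution to Problem 2 for all $\epsilon$).** Fix $M$ with any $p_0$, and fix $\epsilon>0$. Mechanism 2 is online, feasible, law-preserving, and $\epsilon$-differentially private under $b$-Hamming adjacency. With $b=\lceil\rho/h\rceil$, it is also $\epsilon$-differentially private under $\rho$-adjacency. For $L\le T\le n$,

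$$\mathbb P\Big(\max_{T\le t\le n}\ell(Y_t,X_t)>L\Big)\le\delta+\tau(T-L),\qquad 
L=O\Big(\Big(1+\frac b\epsilon\Big)\log\frac{2n}\delta\,\log\frac{2n|\mathcal S|}\delta\Big),$$

where the implied constant is absolute. Outside this event, $G(Y_t,X_t)\le LW_{\max}$ for all $T\le t\le n$.

The term $\tau$ comes only from step 4. If a release delay of $L$ steps is acceptable, one can publish $\hat Y$ and drop this term. We make no efficiency claim for Mechanism 2, since computing its public kernels directly involves sums over exponentially many paths.

## 4 Information Preservation and Typicality

We now turn to Problem 3. For a feasible trajectory $y$, let $\hat H_n(y)=\frac1n\sum_{t=1}^nW(y_{t-1},y_t)$.

**Theorem 4 (Solution to Problem 3).** Let $p_0=\mu$, and let $Y$ be the output of Mechanism 1 or Mechanism 2. Then $\mathbb E\,\hat H_n(Y)=H$, and for every $\eta>0$,

$$\mathbb P\big(|\hat H_n(Y)-H|\ge\eta\big)\le2\exp\Big(-\frac{n\eta^2}{18\,W_{\max}^2\,t_{mix}}\Big).$$

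Benvenuti and Hale (2026) bound the statistic $\frac1{n-1}\sum_tG(Y_{t-1},Y_t)$, which is at most $\frac n{n-1}\hat H_n(Y)$. Theorem 4 therefore replaces their offset $\phi_\epsilon$ by zero at every privacy level. More generally, law preservation means that $Y$ and $X$ belong to any given set, including any typical set, with equal probability.

## 5 Comparisons and Lower Bounds

This section addresses Problem 4. Every chain below has $p_0=\mu$.

### 5.1 Comparison with the Existing Mechanism

Our guarantees cannot be obtained from a sharper analysis of the existing mechanism, which is recalled in Appendix B.

**Proposition 1.** Fix any $\epsilon,\rho>0$. Choose $p\in(0,1/2)$ small enough that $p<p':=\frac12(1-p)^{\epsilon/\rho}$. For odd $N\ge5$, consider the walk on $\mathbb Z/N\mathbb Z$ that steps backward with probability $p$ and forward otherwise. Let $T=\lfloor N/4\rfloor$. The mechanism of Benvenuti and Hale (2026) satisfies, for all $t\le n-T$,

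$$\mathbb E\,G(Y_t,X_t)+\mathbb E\,G(Y_{t+T},X_{t+T})\ge2(p'-p)\,T\log\frac1{1-p}.$$

It also satisfies $\mathbb E\,\hat H_n(Y)\ge H+(p'-p)\log\frac{1-p}p$.

On these chains, $h=-\log(1-p)$ and $H$ do not depend on $N$. For $\epsilon>2\rho$, Theorem 2 therefore reduces the mean error from $\Omega(N)$ to $O(1)$.

### 5.2 Optimality

**Theorem 5 (Solution to Problem 4).** Let $\rho\ge\log3$, $D=\lfloor e^\rho\rfloor-1$, and $\epsilon<2\log D$. There are chains $M_N$, $N\ge2$, with $W_{\max}=\log(D+1)$ and $h\ge W_{\max}/2$, that have the following property. For each $N$, take any online, law-preserving, $\epsilon$-differentially private mechanism for $M_N$ with horizon $N$. Then no function $f$ with $\lim_{v\to\infty}f(v)=0$ satisfies

$$\max_{t\le N}\mathbb P\big(G(Y_t,X_t)>v\big)\le f(v)\quad\text{for all } v\ge 0$$

for infinitely many $N$. In particular, $\max_{t\le N}\mathbb E\,G(Y_t,X_t)\to\infty$.

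Since $2\log D=2\rho-O(e^{-\rho})$, the condition $\epsilon>2\rho$ in Theorems 1 and 2 cannot be replaced by $\epsilon>c\rho$ for any $c<2$, whatever mechanism is used. The obstruction comes from the first release. Mechanism 2 avoids it by allowing a transient.

Our last result does not assume law preservation or feasibility.

**Proposition 2.** Let $\rho\ge\log3$, $\epsilon>0$, and let $k\ge1$ be an integer. There is a family of chains with $h=2\rho/(k+1)$ that has the following property. Suppose online $\epsilon$-differentially private mechanisms satisfy $\mathbb P(\ell(Y_0,X_0)\ge j)\le Ce^{-\kappa'j}$ for all $j$, with the same $C,\kappa'>0$ throughout the family. Then

$$\kappa'\le\Big(1+\frac1k\Big)\frac{\epsilon h}{2\rho}.$$

Theorem 2 attains $\kappa=\frac{\epsilon h}{2\rho}-h$. Since $k$ is arbitrary, the coefficient of $\epsilon h/\rho$ in its first bound is the best possible.

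## 6 Conclusion

A Markov chain trajectory can be privatized online with no change to its law. For $\epsilon>2\rho$, this is compatible with an error that is independent of the size of the chain and of the horizon, and the constant $2$ is sharp. For every $\epsilon>0$, it is compatible with polylogarithmic lag after a transient. Our lower bounds are worst-case over chains. It remains open whether, for $\epsilon\le2\rho$, the lag after a transient can be made independent of $n$ and $|\mathcal S|$.

## References

- S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.
- A. Benvenuti and M. Hale. Differential privacy for Markov chain state trajectories. arXiv:2608.08341, 2026.
- A. Benvenuti, H. Rao, and M. Hale. Differential privacy for symbolic trajectories via the permute-and-flip mechanism. arXiv:2603.28903, 2026.
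- X. Bi and X. Shen. Distribution-invariant differential privacy. *Journal of Econometrics*, 235, 2023.
- P. J. Burke. The output of a queuing system. *Operations Research*, 4, 1956.
- B. Chen, K. Leahy, A. Jones, and M. Hale. Differential privacy for symbolic systems with application to Markov chains. *Automatica*, 152, 2023.
- G. Chen, Y. Huang, and C. Qiu. Context-aware metric differential privacy for vehicle trajectory data. arXiv:2605.26351, 2026.
- F. Deng and A. N. Vidyashankar. Orbit privacy for Markov processes: curvature, mixing, and adaptive release calibration. arXiv:2612.17871, 2026.
- P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Annals of Probability*, 18, 1990.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.
- J. Gouweleeuw, P. Kooiman, L. Willenborg, and P.-P. de Wolf. Post randomisation for statistical disclosure control: theory and implementation. *Journal of Official Statistics*, 14, 1998.
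- P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56, 2010.
- R. McKenna and D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. *NeurIPS*, 2020.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.
- L. C. G. Rogers and J. W. Pitman. Markov functions. *Annals of Probability*, 9, 1981.
- B. Zamanlooy, M. Diaz, and S. Asoodeh. Locally private sampling with public data. arXiv:2411.08791, 2024.

## A Supporting Lemmas

**Lemma 4.** Let $x\ne x'$. Choose simple minimum-weight paths from $x$ to $x'$ and from $x'$ to $x$, with $r$ and $r'$ edges. Then $G(x,x')+G(x',x)\ge h(r+r')$. In particular, $G_{sym}(x,x')\ge h$.

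*Proof.* The two paths form a closed walk without self-loops. Its edges, counted with multiplicity, split into simple cycles with at least two edges. Each such cycle has mean weight at least $h$. The last claim follows from $r+r'\ge2$. ∎

**Lemma 5 (McDiarmid's Inequality for Markov Chains; Paulin, 2015).** Let $X_{0:n}$ be drawn from $M$. Suppose $g(x)-g(y)\le\sum_{i=0}^nd_i\mathbf 1[x_i\ne y_i]$ for all $x,y\in\mathcal S^{n+1}$. Then

$$\mathbb P\big(|g(X)-\mathbb Eg(X)|\ge\eta\big)\le2\exp\Big(-\frac{2\eta^2}{9\,t_{mix}\sum_id_i^2}\Big).$$

## B Existing Privacy Mechanism from Benvenuti and Hale (2026)

Their mechanism draws $Y_0\sim p_0$ independently of the input. At time $t\ge1$, it examines the out-neighbors of $Y_{t-1}$ in uniformly random order and releases the first one accepted. A candidate $y$ is accepted with probability

$$\exp\Big(-\frac{\epsilon}{2\rho}\Big(G(y,x_t)-\min_{z:\,P(Y_{t-1},z)>0}G(z,x_t)\Big)\Big).$$

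## C Omitted Proofs

### C.1 Proof of Lemma 1

Assume $x\ne x'$. We have $R=(1-\theta)I+\theta RP$. Hence, for every distribution $\sigma$ and every edge $(u,u')$,

$$(\sigma R)(u')\ge\theta P(u,u')\,(\sigma R)(u).$$

Take the two paths of Lemma 4. Iterate this inequality along the first path with $\sigma$ the point mass at $y$, and along the second with $\sigma=q$. This gives

$$\frac{R(y,x)}{R(y,x')}\le e^{\kappa r+G(x,x')},\qquad\frac{(qR)(x')}{(qR)(x)}\le e^{\kappa r'+G(x',x)}.$$

By Lemma 4, $\kappa(r+r')\le(\frac\epsilon{2\rho}-1)\big(G(x,x')+G(x',x)\big)$. The product of the two ratios is therefore at most

$$\exp\Big(\frac{\epsilon}{2\rho}\big(G(x,x')+G(x',x)\big)\Big)\le\exp\Big(\frac\epsilon\rho G_{sym}(x,x')\Big).$$

This product equals $K_q(y\mid x)/K_q(y\mid x')$ when $q(y)>0$. When $q(y)=0$, both probabilities vanish. ∎

### C.2 Proof of Lemma 2

Since $\mu R=\mu$, we have $\mu(x)K_\mu(y\mid x)=\mu(y)R(y,x)$. This is the case $t=0$.

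Suppose the identity holds at time $t-1$. Given $X_{t-1}$, the state $X_t$ is independent of $Y_{0:t-1}$. Thus

$$\mathbb P(Y_{0:t-1}=y_{0:t-1},\,X_t=x)=\mathbb P(X_{0:t-1}=y_{0:t-1})\,(RP)(y_{t-1},x).$$

Multiply by the release probability $P(y_{t-1},y_t)R(y_t,x)/(PR)(y_{t-1},x)$. Since $RP=PR$, the identity follows at time $t$. ∎

### C.3 Proof of Theorem 1

The mechanism is online and feasible by construction. Fix an output $y$, and let $q_0=\mu$ and $q_t=P(y_{t-1},\cdot)$ for $t\ge1$. Then $\mathbb P(\mathcal M(x)=y)=\prod_tK_{q_t}(y_t\mid x_t)$. For adjacent $x,x'$, Lemma 1 gives

$$\mathbb P(\mathcal M(x)=y)\le\exp\Big(\frac\epsilon\rho\sum_tG_{sym}(x_t,x_t')\Big)\mathbb P(\mathcal M(x')=y)\le e^\epsilon\,\mathbb P(\mathcal M(x')=y).$$

Law preservation follows by summing Lemma 2 over $x$ at $t=n$. ∎

### C.4 Proof of Theorem 2

The pairs $(Y_t,X_t)$ form a time-homogeneous Markov chain. By Lemma 2, the strictly positive distribution $\Pi(y,x)=\mu(y)R(y,x)$ is stationary for it. Since $R>0$, this chain has the same possible transitions as two independent copies of $M$. It is therefore irreducible and aperiodic.

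Define

$$\Lambda_t=\max_{y,x}\frac{\mathbb P(Y_t=y,X_t=x)}{\Pi(y,x)}.$$

At $t=0$ the ratio equals $p_0(x)/\mu(x)$. Stationarity of $\Pi$ gives $1\le\Lambda_{t+1}\le \Lambda_t$, and convergence to $\Pi$ gives $\Lambda_t\to1$. It now suffices to prove the three bounds under $\Pi$ with $\Lambda_t$ replaced by $1$.

Let $\tilde X$ be a stationary run of the chain. Let $I$ be independent of it, with $\mathbb P(I=j)=(1-\theta)\theta^j$ for $j\ge0$. Then $(\tilde X_0,\tilde X_I)$ has law $\Pi$.

The first bound follows from $\ell(\tilde X_0,\tilde X_I)\le I$ and $\mathbb P(I\ge j)=\theta^j$. The second follows because $G>v$ implies $\ell\ge\lfloor v/W_{\max}\rfloor+1$. Finally,

$$\mathbb E\,G(\tilde X_0,\tilde X_I)\le\mathbb E\sum_{j=1}^IW(\tilde X_{j-1},\tilde X_j)=H\,\mathbb EI=\frac{H}{e^\kappa-1}.\qquad∎$$

### C.5 Proof of Lemma 3

Put $\beta=\gamma/8$. Let $\xi'$ equal $\xi$ with probability $1-\beta$, and otherwise be uniform on $\mathcal S$, using independent randomness. For $z\in\mathcal S$, set

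$$F_j(z\mid u)=\mathbb P(\xi'=z\mid U_j=u)\ge\beta/|\mathcal S|.$$

We first build one round that reads $u_1,\dots,u_w$ and may return a failure symbol $\bot$. We then iterate.

**One round.** Define distributions $\varphi_j$ on $\mathcal S\cup\{\bot\}$, where $\varphi_j$ depends on $u_1,\dots,u_j$. Start with

$$\varphi_0(\bot)=\frac1{1+\beta},\qquad \varphi_0(z)=\frac{\beta}{(1+\beta)|\mathcal S|}\quad(z\in\mathcal S).$$

For $1\le j\le w$, let

$$\bar\varphi_j(z\mid u)=\mathbb E[\varphi_{j-1}(z)\mid U_j=u],\qquad A_j(u)=\{z\in\mathcal S:F_j(z\mid u)\ge2\bar\varphi_j(z\mid u)\},$$

$$\varphi_j(z)=\frac{\varphi_{j-1}(z)\,e^{a\mathbf 1[z\in A_j(u_j)]}}{1+(e^a-1)\,\varphi_{j-1}(A_j(u_j))}\qquad(z\in\mathcal S\cup\{\bot\}).$$

Inside expectations, $\varphi_j$ is evaluated at $U_1,\dots,U_j$. If $\mathbb P(U_j=u)=0$, take $A_j(u)=\emptyset$. The maps $A_j$ depend only on the law of the chain. The round returns $V\sim\varphi_w$.

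**Privacy of a round.** The value $\varphi_w(z)$ is proportional to $\varphi_0(z)\exp\big(a\sum_j\mathbf 1[z\in A_j(u_j)]\big)$. Changing one $u_j$ changes this weight and its normalizer by a factor of at most $e^a$ each. Hence $\varphi_w(z)$ changes by a factor of at most $e^{2a}$.

**Domination.** We claim that, for all $z\in\mathcal S$ and $0\le j\le w$,

$$\mathbb E[\varphi_j(z)\mid U_j]\le F_j(z\mid U_j). \tag{4}$$

This holds for $j=0$. If it holds for $j-1$, the Markov property gives

$$\bar\varphi_j(z\mid U_j)=\mathbb E\big[\mathbb E[\varphi_{j-1}(z)\mid U_{j-1}]\,\big|\, U_j\big]\le\mathbb E[F_{j-1}(z\mid U_{j-1})\mid U_j]=F_j(z\mid U_j).$$

For $z\notin A_j(U_j)$ we have $\varphi_j(z)\le\varphi_{j-1}(z)$, so (4) follows from this display. For $z\in A_j(U_j)$ we have $\varphi_j(z)\le2\varphi_{j-1}(z)$, so (4) follows from the definition of $A_j$.

**Success probability.** We claim that $\mathbb P(V=\bot)\le3/4$. Suppose not. Since $\varphi_j(\bot)$ is non-increasing in $j$, we then have $\mathbb E\,\varphi_j(\mathcal S)<1/4$ for all $j\le w$. Using $\log(1+s)\le s$ and $e^a-1\le2a$,

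$$\begin{aligned}
\mathbb E\log\frac{\varphi_j(\xi')}{\varphi_{j-1}(\xi')}
&\ge a\,\mathbb E\big[\mathbf 1[\xi'\in A_j(U_j)]-2\varphi_{j-1}(A_j(U_j))\big]\\
&=a\,\mathbb E\sum_{z\in\mathcal S}\max\big\{F_j(z\mid U_j)-2\bar\varphi_j(z\mid U_j),\,0\big\}\\
&\ge a\big(1-2\,\mathbb E\,\varphi_{j-1}(\mathcal S)\big)>\frac a2 .
\end{aligned}$$

Summing over $j$ and using (3) gives $\mathbb E\log\varphi_w(\xi')>\log\frac{\beta}{2|\mathcal S|}+\frac{aw}2\ge0$. This is impossible, since $\varphi_w\le1$.

**Iteration.** We show by induction on $i$ that every chain with $k\ge iw$ admits a positive kernel that reads $u_1,\dots,u_{iw}$, has property 1, and has error at most $4\beta+(3/4)^i$ in property 2. For $i=0$, return a uniform state.

For $i\ge1$, run one round, and return $V$ if $V\ne\bot$. By (4),

$$\omega(z,u)=\frac{\mathbb P(\xi'=z,U_w=u)-\mathbb P(V=z,U_w=u)}{\mathbb P(V=\bot)}\qquad(z\in\mathcal S)$$

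is a probability distribution. Its second marginal is the law of $U_w$ given $V=\bot$. Form a Markov chain $\xi'',U_w,\dots,U_k$ with $(\xi'',U_w)\sim\omega$ and the original transitions afterward. If $V=\bot$, return the output $Z''$ of the kernel that the induction hypothesis gives for this chain.

In the original chain, $V$ is independent of $U_{w+1},\dots,U_k$ given $U_w$. Writing $\mathbb P''$ for probabilities in the new chain, we therefore have

$$\begin{aligned}
\mathbb P(Z=z,U_k=u)&=\mathbb P(V=z,U_k=u)+\mathbb P(V=\bot)\,\mathbb P''(Z''=z,U_k=u),\\
\mathbb P(\xi'=z,U_k=u)&=\mathbb P(V=z,U_k=u)+\mathbb P(V=\bot)\,\mathbb P''(\xi''=z,U_k=u).
\end{aligned}$$

Since $\mathbb P(\xi'\ne\xi)\le\beta$, the error is at most $\beta+\frac34\big(4\beta+(3/4)^{i-1}\big)=4\beta+(3/4)^i$. The first round and the later kernel are fixed in advance and read disjoint coordinates, so property 1 holds. Positivity follows from $\varphi_w>0$.

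Finally, $4\beta+(3/4)^m\le\gamma/2+e^{-m/4}\le\gamma$. ∎

### C.6 Proof of Theorem 3

If $n<L$, the output is an independent run of $M$ and all claims are immediate. Assume $n\ge L$.

**Online operation.** We have $c_J\ge n-L$. For $0\le s\le n-L$, let $i$ be the least index with $s\le c_i$. Then

$$2ki\le s+L. \tag{5}$$

The state $\hat Y_s$ is generated from $Z_1,\dots,Z_i$, and hence from inputs before time $2ki$. By (5), it is available at time $s+L$, as step 4 requires.

**Privacy and feasibility.** Each input position enters at most one pair of at most one kernel $Q_i$. Changing $b$ positions therefore changes the law of $(Z_i)$ by a factor of at most $e^{2ab}\le e^\epsilon$. Steps 2–4 are post-processing. By Lemma 4, $\rho$-adjacent sequences differ in at most $\rho/h$ positions, which gives the second privacy claim.

Since each $Q_i$ is positive, $\nu$ has full support. Thus step 2 is defined for every input, and it always produces a sequence in the support of $\nu^*$. Consequently, the conditional laws in step 3 exist and $Y$ is feasible.

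**Law preservation.** Let the input be $X$. Given $(Z_{<i},Z^*_{<i})$, the variable $Z_i$ has law $\nu(\cdot\mid Z_{<i})$. In both cases of step 2, $Z_i^*$ then has conditional law $\nu^*(\cdot\mid Z^*_{<i})$. Hence $Z^*\sim\nu^*$, and the Markov property shows that $\hat Y$ is a run of $M$.

For $t\ge L$, condition on $(Y_{0:t},\hat Y_{0:t-L})$. In both cases of step 4, $Y_{t+1}$ has conditional law $P(Y_t,\cdot)$. Thus $Y$ is also a run of $M$.

**Accuracy.** Let $\Gamma=(X_0,X_{2k},\dots,X_{2kJ})$. Given $\Gamma$, the blocks are independent, and the law of each depends only on its two endpoints. Total variation is subadditive over product laws, so Lemma 3 gives

$$d_{TV}\big((\Gamma,Z_1,\dots,Z_J),\,(\Gamma,X_{c_1},\dots,X_{c_J})\big)\le J\gamma. \tag{6}$$

In particular, $d_{TV}(\nu,\nu^*)\le J\gamma$.

The conditional law $\nu^*(\cdot\mid z_{<i})$ is $p_0P^k$ for $i=1$ and $P^{2k}(z_{i-1},\cdot)$ for $i\ge2$. We use these formulas for all $z_{<i}$. The probability that $Z$ and $Z^*$ first differ at index $i$ is at most

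$$\sum_{z_{<i}}\nu(z_{<i})\,d_{TV}\big(\nu(\cdot\mid z_{<i}),\nu^*(\cdot\mid z_{<i})\big)\le d_{TV}(\nu_{\le i},\nu^*_{\le i})+d_{TV}(\nu_{<i},\nu^*_{<i})\le2J\gamma.$$

For the first inequality, note that the sum is the distance between $\nu_{\le i}$ and the law $\nu(z_{<i})\nu^*(z_i\mid z_{<i})$, and compare both with $\nu^*_{\le i}$. Hence $\mathbb P(Z\ne Z^*)\le2J^2\gamma$.

Almost surely, $P^k(X_{c_i},X_{2ki})>0$ for all $i$. By (6), with probability at least $1-J\gamma-2J^2\gamma\ge1-\delta$, we have

$$Z^*_i=Z_i\quad\text{and}\quad P^k(Z_i,X_{2ki})>0\qquad\text{for all } i.$$

Work on this event. Fix $L\le t\le n$, put $s=t-L$, and take $i$ as in (5). Follow $\hat Y$ from $\hat Y_s$ to $\hat Y_{c_i}=Z_i$, take $k$ steps to $X_{2ki}$, and follow $X$ to $X_t$. This walk has $(c_i-s)+k+(t-2ki)=L$ edges. Thus $\ell(\hat Y_{t-L},X_t)\le L$.

Finally, $(Y_{L+s})_s$ and $(\hat Y_s)_s$ move as independent copies of the chain until they meet, and they agree afterward. The probability that they have not met by $s=T-L$ is at most $\tau(T-L)$. A union bound gives the stated probability, and the size of $L$ follows from (3). ∎

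### C.7 Proof of Theorem 4

By law preservation, it suffices to consider $X$. Stationarity gives $\mathbb E\hat H_n(X)=H$. Extend $\hat H_n$ to all sequences by assigning weight zero to non-edges. Lemma 5 then applies with $d_0=d_n=W_{\max}/n$ and $d_i=2W_{\max}/n$ otherwise. The bound follows from $\sum_id_i^2\le4W_{\max}^2/n$. ∎

### C.8 Proof of Proposition 1

Let $W_+=-\log(1-p)$ and $W_-=-\log p$, so that $W_+<W_-$. The triangle inequality gives $G(y-1,x)\le2W_++G(y+1,x)$. In Appendix B, the backward candidate is examined first with probability $1/2$. It is then accepted with probability at least $e^{-\epsilon W_+/\rho}$. Hence, whatever the history, $Y$ steps backward with probability at least $p'$. Since $H=W_++p(W_--W_+)$, the entropy bound follows.

Lift $X_t-Y_t$ to an integer process $\Delta_t$ with increments in $\{-2,0,2\}$. Each increment has mean at least $2(p'-p)$. Let $\|\cdot\|$ denote the distance to $N\mathbb Z$. Since $|\Delta_{t+T}-\Delta_t|\le N/2$,

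$$\Delta_{t+T}-\Delta_t\le\|\Delta_{t+T}-\Delta_t\|\le\|\Delta_{t+T}\|+\|\Delta_t\|.$$

Take expectations and use $G(Y_t,X_t)\ge W_+\|\Delta_t\|$. ∎

### C.9 Proof of Theorem 5

**The chains.** The states of $M_N$ are the vertices of the complete $D$-ary tree with levels $0,\dots,N$. A non-leaf moves to each child and to its parent with probability $1/(D+1)$ each, where the root is its own parent. A leaf moves to its parent with probability $1/(D+1)$, and otherwise resets to the root.

This chain satisfies Assumption 1. Every edge other than a reset has weight $\log(D+1)\le\rho$. A simple cycle contains at most one reset, so $h\ge W_{\max}/2$.

By symmetry, $\mu$ is uniform on each level. Let $\lambda_i$ be the mass of level $i$. Balancing the flow across the cut below level $i$ gives $D\lambda_i=\lambda_{i+1}+D\lambda_N$ for $i<N$. Thus $\lambda_i=\lambda_N\sum_{j=0}^{N-i}D^{-j}$. It follows that $\lambda_i\le2/(N+1)$ and that

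$$\mu(x')\ge D^j\mu(x)\quad\text{if } x' \text{ is the ancestor } j \text{ levels above } x. \tag{7}$$

Away from the root and the leaves, the level performs a walk that increases with probability $D/(D+1)$ and decreases otherwise. On $\mathbb Z$, this walk ever falls $j$ below its starting value with probability $D^{-j}$.

**Choice of constants.** Every edge has weight at least $\log(1+1/D)$. A tail bound for $G$ would therefore give one for $\ell$. So suppose that $f(v)\to0$ and that $\mathbb P(\ell(Y_t,X_t)>v)\le f(v)$ for all $t\le N$ and all $v$, for infinitely many $N$. Choose positive integers in the following order.

- Choose $r$ with $f(r)\le1/4$, and put $c=\frac12\big(De^{-\epsilon}/(D+2)\big)^r$.
- Choose $j$ with $\eta:=\frac c8(De^{-\epsilon})^j-D^{-j}>0$. This is possible because $e^\epsilon<D^2$.
- Choose $s$ with $f(s)<\eta$.
- Choose $t$ such that the walk on $\mathbb Z$ started at $1$ stays positive for $t-1$ steps and ends above $s$ with probability at least $3/8$. This probability tends to $1-1/D\ge1/2$.
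- Choose an admissible $N$ so large that the levels in $[j+r,\,N-t-r]$ have total mass at least $3/4$.

**Privacy forces some releases far below the true state.** Call a pair $(x,y)$ *good* if the level of $x$ lies in $[j+r,N-t-r]$ and $\ell(y,x)\le r$. Then $(X_0,Y_0)$ is good with probability at least $1/2$.

For a good pair, the level of $x$ exceeds $r$, so a path of at most $r$ edges from $y$ to $x$ contains no reset. Let $x'$ be the ancestor $j+r$ levels above $x$. Then $y$ is a descendant of $x'$, lies at least $j$ levels below it, and has level at most $N-t$.

Since the mechanism is online, the law of $Y_0$ depends only on $x_0$. Replacing $x_0$ by its parent produces an adjacent sequence. Applying privacy $j+r$ times and using (7),

$$\mathbb P(X_0=x',Y_0=y)\ge(De^{-\epsilon})^{j+r}\,\mathbb P(X_0=x,Y_0=y).$$

Let $E$ be the event that $Y_0$ is a descendant of $X_0$, lies at least $j$ levels below it, and has level at most $N-t$. Out-degrees are at most $D+1$, so each $y$ belongs to at most $(D+2)^r$ good pairs. Summing over good pairs gives

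$$\mathbb P(E)\ge c\,(De^{-\epsilon})^j.$$

**Law preservation limits how often they are corrected.** Let $F$ be the event that $Y_0$ has level at most $N-t$ and that, within $t$ steps, the level of $Y$ becomes $j$ less than its initial value. Because $Y$ is a run of $M_N$, we have $\mathbb P(F)\le D^{-j}$. On $E\setminus F$, the state $Y_t$ remains in the subtree rooted at the child of $X_0$ that leads to $Y_0$.

Now condition on any value of $(X_0,Y_0)$ in $E$. As the mechanism is online, $X$ still evolves according to $P$. With probability at least $\frac{D-1}{D+1}\cdot\frac38\ge\frac18$, it enters the subtree of a different child, stays there, and at time $t$ is more than $s$ levels below $X_0$.

If this happens and $F$ does not, then every directed path from $Y_t$ to $X_t$ passes through $X_0$ and has more than $s$ edges. Therefore

$$\mathbb P\big(\ell(Y_t,X_t)>s\big)\ge\tfrac18\mathbb P(E)-\mathbb P(F)\ge\eta>f(s),$$

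a contradiction.

If the mean errors were bounded along a subsequence, Markov's inequality would provide such a function $f$. Hence they tend to infinity. ∎

### C.10 Proof of Proposition 2

For $N\ge1$, take sites $0,\dots,N$. From site $i<N$, move to site $i+1$ with probability $e^{-\rho}$. From site $i>0$, with probability $e^{-\rho}$, start along a one-way corridor of $k$ edges that ends at site $i-1$. Each corridor has its own $k-1$ intermediate states, from which the moves are deterministic. Each site holds with its remaining probability, which is positive.

Every simple cycle with at least two edges consists of one forward edge and one corridor. Hence $h=2\rho/(k+1)$. Also, $G_{sym}(i,i+1)=\rho$. Flow balance shows that all sites have the same stationary mass and that no intermediate state has more. The sites therefore have total mass at least $1/k$.

Choose an integer $r\ge0$ with $Ce^{-\kappa'r}\le1/(4k)$. Fix $j>r$ and $N\ge2j$. With probability at least $\frac1{2k}-\frac1{4k}=\frac1{4k}$, the state $X_0$ is a site $x\ge j$ and $\ell(Y_0,x)\le r$.

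If $\ell(y,x)\le r$, then $y$ is a site of index at least $x-r$, or lies in a corridor ending at such a site. Every path from $y$ to site $x-j$ then traverses at least $j-r$ full corridors, so $\ell(y,x-j)\ge k(j-r)$.

Applying privacy $j$ times and using $\mu(x-j)=\mu(x)$ gives

$$\mathbb P(X_0=x-j,\,Y_0=y)\ge e^{-\epsilon j}\,\mathbb P(X_0=x,\,Y_0=y).$$

Summing over the pairs above yields

$$\frac{e^{-\epsilon j}}{4k}\le\mathbb P\big(\ell(Y_0,X_0)\ge k(j-r)\big)\le Ce^{-\kappa'k(j-r)}.$$

Letting $j\to\infty$ gives $\kappa'\le\epsilon/k=(1+\frac1k)\frac{\epsilon h}{2\rho}$. ∎
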